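\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Bern}{\mathrm{Bern}}
\allowdisplaybreaks

\begin{document}
\title{On Product Envelopes and Exact Non-Interactive Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu's information-correlation function gives an outer bound on the set of distributions whose $n$-fold product can be generated exactly, without communication, from $n$ copies of a source. We add to it a bound in terms of the product measures lying above or below a joint distribution. The combined bound is strictly tighter for every dependent finite source. When the source is a pair of identically distributed, positively correlated bits, we determine the simulation set for every $n$ and for arbitrary target alphabets: symbol-by-symbol processing is optimal. For any dependent binary source and given binary target marginals, block coding increases the attainable correlation by a factor of at most $4$, unless two explicit sign conditions on the marginals both fail. In that remaining case the gain can be arbitrarily large.
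\end{abstract}

\noindent\textbf{Index terms---} Non-interactive simulation, exact simulation, product envelope, information-correlation function, data processing inequality

\section{Introduction}

Several measures of dependence have been used to show that one pair of random variables cannot be obtained from another by local processing. The classical one is the maximal correlation
\[
\rho_{\mathrm m}(X;Y)=\sup_{f,g}\rho(f(X);g(Y)),
\]
where $\rho$ is the Pearson correlation. Witsenhausen \cite{Wit} proved that it does not grow when independent copies are added. Kamath and Anantharam \cite{KA} used the hypercontractivity ribbon in the same way. Yu \cite{Yu} introduced the information-correlation function
\[
C_\beta(X;Y)=\inf_{P_{W|XY}:\,\rho_{\mathrm m}(X;Y|W)\le\beta}I(X,Y;W),\qquad \beta\in[0,1],
\]
where $\rho_{\mathrm m}(X;Y|W)$ is the essential supremum over $w$ of the maximal correlation given $W=w$. He considered the set $\cS_n(P_{XY})$ of all $P_{UV}$ such that $P_{UV}^n$ can be generated exactly from $P_{XY}^n$ without communication, and showed \cite[Theorem 11]{Yu} that
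\begin{equation}\label{eq:yu}
\cS_n(P_{XY})\subseteq\mathcal O_C(P_{XY}):=\{P_{UV}:C_\beta(U;V)\le C_\beta(X;Y)\ \ \forall\beta\in[0,1]\}.
\end{equation}
His inner bound is $\cS_1(P_{XY})$, and the two bounds do not meet in his binary example.

In this paper, we derive a further outer bound from product envelopes of a joint distribution. It holds on arbitrary alphabets, and adding it strictly tightens \eqref{eq:yu} for every dependent finite source (Theorem \ref{thm:outer}). Our main result (Theorem \ref{thm:exact}) replaces \eqref{eq:yu} by an equality for identically distributed, positively correlated bits $X,Y$:
\[
\cS_n(P_{XY})=\cS_1(P_{XY})\quad\text{for all $n$ and all target alphabets.}
\]
This closes the gap in Yu's example whenever the source is positively correlated. In the negatively correlated part of that example, we determine the optimal correlation only up to a factor of $9/8$. For general binary sources we bound the gain of block coding under sign conditions on the marginals (Theorem \ref{thm:binary}), and we show that no constant bounds it without them (Theorem \ref{thm:gain}). As in \cite{Yu}, the simulation is required to be exact throughout.

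\section{Definition}

Let $(X,Y)\sim P_{XY}$ take values in a product of measurable spaces. For finite alphabets we discard symbols of probability zero and write $L(x,y)=P_{XY}(x,y)/(P_X(x)P_Y(y))$. For a nonnegative integrable function $f$, let $\|f\|_s=(\E f(X)^s)^{1/s}$. For $s=-\infty$, $0$, $\infty$ this means the essential infimum, $\exp\E\log f(X)$, and the essential supremum, respectively. Logarithms are natural unless bits are mentioned.

\begin{defn}
A pair $(f,g)$ of nonnegative integrable functions is an \emph{upper envelope} of $P_{XY}$ if
\begin{equation}\label{eq:env}
P_{XY}(A\times B)\le \int_A f\,dP_X\int_B g\,dP_Y
\end{equation}
for all measurable $A,B$. It is a \emph{lower envelope} if the reverse inequality holds for all $A,B$.
\end{defn}

\begin{defn}
The \emph{envelope functions} of $X$ and $Y$ are
\begin{align*}
\Gamma^+_{s,t}(X;Y)&=\inf\{\|f\|_s\|g\|_t:(f,g)\text{ is an upper envelope}\}, & s,t&\in[1,\infty],\\
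\Gamma^-_{s,t}(X;Y)&=\sup\{\|f\|_s\|g\|_t:(f,g)\text{ is a lower envelope}\}, & s,t&\in[-\infty,1].
\end{align*}
\end{defn}

\begin{rem}\label{rem:ext}
By the monotone class theorem, \eqref{eq:env} is equivalent to $P_{XY}\le(fP_X)\otimes(gP_Y)$ as measures. For finite alphabets it reads $L(x,y)\le f(x)g(y)$. The same applies to lower envelopes. We always have $0\le\Gamma^-_{s,t}\le1\le\Gamma^+_{s,t}\le\infty$.
\end{rem}

Several members of this family are known. For finite alphabets, $\Gamma^+_{\infty,\infty}=\max L$ and $\Gamma^-_{-\infty,-\infty}=\min L$. The quantity $\log\Gamma^+_{1,\infty}$ is the maximal leakage from $Y$ to $X$ \cite{IWK}, and $\log\Gamma^+_{1,1}$ is the doubly minimized R\'enyi mutual information \cite{LP} of order $\infty$. Finally,
\[
-\log\Gamma^-_{1,1}(X;Y)=\min_{Q_X,Q_Y}D_\infty(Q_XQ_Y\|P_{XY}),
\]
where $D_\infty$ is the R\'enyi divergence of order $\infty$. This quantity arises in the work of Yu and Tan on exact common information \cite{YTexact}; see also \cite{SGB} for related measures. We claim no novelty for the data processing and product rules of these special cases. We prove them below for the whole family, so that the paper is self-contained.

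\section{Properties}

\subsection{Basic Properties: Data Processing and Multiplicativity}

\begin{thm}[Data processing inequality]\label{thm:dpi}
If $U\to X\to Y\to V$, then
\[
\Gamma^+_{s,t}(U;V)\le\Gamma^+_{s,t}(X;Y),\qquad \Gamma^-_{s,t}(U;V)\ge\Gamma^-_{s,t}(X;Y)
\]
on the respective ranges of $(s,t)$.
\end{thm}

\begin{proof}
Let $(f,g)$ be an upper envelope, and put $f'(U)=\E[f(X)|U]$ and $g'(V)=\E[g(Y)|V]$. Given $A,B$, let $\phi(X)=\mathbb P(U\in A|X)$ and $\psi(Y)=\mathbb P(V\in B|Y)$. By Remark \ref{rem:ext},
\[
P_{UV}(A\times B)=\E[\phi(X)\psi(Y)]\le\E[f\phi]\,\E[g\psi]=\int_Af'\,dP_U\int_Bg'\,dP_V .
\]
Hence $(f',g')$ is an upper envelope of $P_{UV}$. Lower envelopes are transferred in the same way. By Jensen's inequality, $\|f'\|_s\le\|f\|_s$ for $s\ge1$ and $\|f'\|_s\ge\|f\|_s$ for $s\le1$, and likewise for $g$.
\end{proof}

\begin{thm}[Multiplicativity]\label{thm:mult}
If $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent, then
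\[
\Gamma^\pm_{s,t}(X_1,X_2;Y_1,Y_2)=\Gamma^\pm_{s,t}(X_1;Y_1)\,\Gamma^\pm_{s,t}(X_2;Y_2).
\]
\end{thm}

\begin{proof}
Products of envelopes are envelopes, and their norms multiply. This gives ``$\le$'' for $\Gamma^+$ and ``$\ge$'' for $\Gamma^-$.

For the other direction, write $P_i=P_{X_iY_i}$ and $\Gamma_i^\pm=\Gamma^\pm_{s,t}(X_i;Y_i)$. Let $(f,g)$ be an upper envelope of $P_1\otimes P_2$ with finite norms. Put
\[
F(x_1)=\|f(x_1,\cdot)\|_s,\qquad f_A(x_2)=\int_Af(x_1,x_2)\,P_{X_1}(dx_1),
\]
and define $G$ and $g_B$ from $g$ and $t$ in the same way. If $P_1(A\times B)>0$, then $(f_A/P_1(A\times B),g_B)$ is an upper envelope of $P_2$. Therefore
\begin{equation}\label{eq:mink}
P_1(A\times B)\,\Gamma_2^+\le\|f_A\|_s\|g_B\|_t\le\int_AF\,dP_{X_1}\int_BG\,dP_{Y_1},
\end{equation}
where the second step is Minkowski's integral inequality. Taking $A,B$ to be the whole spaces shows that $\Gamma_2^+<\infty$. Thus $(F/\Gamma_2^+,G)$ is an upper envelope of $P_1$, and $\Gamma_1^+\Gamma_2^+\le\|F\|_s\|G\|_t=\|f\|_s\|g\|_t$.

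For a lower envelope and $s,t\le1$, Minkowski's inequality is reversed \cite{HLP}. Both inequalities in \eqref{eq:mink} are then reversed, with $\Gamma_2^-$ in place of $\Gamma_2^+$, and this includes the case $P_1(A\times B)=0$. If $\Gamma_2^->0$, we get $\|f\|_s\|g\|_t\le\Gamma_1^-\Gamma_2^-$ as before. If $\Gamma_2^-=0$, then $\E F\,\E G=0$, so $\|f\|_s\|g\|_t=0$.
\end{proof}

\subsection{Other Properties: Binary Pairs}

Let $X,Y\in\{0,1\}$ be dependent, and labelled so that their Pearson correlation $\rho$ is positive. Such a pair is determined by its \emph{parameters} $(\rho,a,b)$, where
\[
a=\frac12\log\frac{P_X(0)}{P_X(1)},\qquad b=\frac12\log\frac{P_Y(0)}{P_Y(1)}.
\]
We also put $\sigma=a+b$ and $\delta=a-b$. The standardized variable $\bar X$ equals $e^a$ when $X=1$ and $-e^{-a}$ when $X=0$, and similarly for $\bar Y$. Then $L=1+\rho\bar x\bar y$, that is,
\begin{equation}\label{eq:L}
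L(0,0)=1+\rho e^{-\sigma},\quad L(1,1)=1+\rho e^{\sigma},\quad L(0,1)=1-\rho e^{-\delta},\quad L(1,0)=1-\rho e^{\delta}.
\end{equation}

\begin{prop}[Binary case]\label{prop:bin}
Write $P_{ij}=P_{XY}(i,j)$. Then
\begin{gather}
\Gamma^+_{\infty,\infty}=1+\rho e^{|\sigma|},\qquad \Gamma^-_{1,1}=\frac1{1+\rho e^{-|\sigma|}},\qquad \Gamma^-_{-\infty,-\infty}=1-\rho e^{|\delta|},\label{eq:three}\\
\Gamma^+_{1,\infty}=1+\rho\frac{\cosh b}{\cosh a},\qquad \Gamma^+_{\infty,1}=1+\rho\frac{\cosh a}{\cosh b},\label{eq:tv}\\
\big(\sqrt{P_{00}}+\sqrt{P_{11}}\big)^2\le\Gamma^+_{1,1}\le\frac1{1-\rho e^{-|\delta|}}.\label{eq:fourth}
\end{gather}
\end{prop}

\begin{rem}
By \eqref{eq:three}, three of the four numbers in \eqref{eq:L}, once sorted, are multiplicative and monotone under local processing. The larger off-diagonal entry is controlled only by \eqref{eq:tv} and \eqref{eq:fourth}.
\end{rem}

\begin{proof}
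A function measured in the norm of order $\pm\infty$ may be taken constant. This gives the first and third formulas of \eqref{eq:three}. It also gives
\[
\Gamma^+_{1,\infty}=\sum_x\max_yP_{X|Y}(x|y)=1+\frac{\mathrm{cov}(X,Y)}{\mathrm{var}(Y)},
\]
and hence \eqref{eq:tv}, because $\mathrm{var}(X)=1/(4\cosh^2a)$.

Next, $\Gamma^-_{1,1}$ is the largest total mass of a matrix $(\mu_i\nu_j)$ with $\mu,\nu\ge0$ and $\mu_i\nu_j\le P_{ij}$. Normalize $\nu=(1-z,z)$. The largest mass is then $\sum_i\min\{P_{i0}/(1-z),P_{i1}/z\}$, where a fraction with zero denominator is omitted. Let $z_i=P_{Y|X}(1|i)$, so that $z_0<z_1$. The mass equals
\[
\frac{P_Y(0)}{1-z}\ \text{ on }[0,z_0],\qquad \frac{P_{01}}z+\frac{P_{10}}{1-z}\ \text{ on }(z_0,z_1),\qquad \frac{P_Y(1)}{z}\ \text{ on }[z_1,1].
\]
The first piece is increasing and the last is decreasing. The middle piece is convex, and its limits do not exceed the values at $z_0$ and $z_1$. So the maximum is attained at $z_0$ or $z_1$, where the values are $1/L(0,0)$ and $1/L(1,1)$.

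Similarly, $\Gamma^+_{1,1}$ is the least mass of a matrix with $\mu_i\nu_j\ge P_{ij}$. The Cauchy--Schwarz inequality gives the lower bound in \eqref{eq:fourth}. If $P_{01}>0$, the matrix $(P_{i1}P_{0j}/P_{01})$ agrees with $P$ except at $(1,0)$, where it is larger. Its mass is $1/L(0,1)$. The same argument applies to $P_{10}$, which proves the upper bound.
\end{proof}

\section{Application to Non-Interactive Simulation}

\begin{defn}[\cite{Yu}]
The \emph{simulation set} $\cS_n(P_{XY})$ consists of all $P_{UV}$ for which there are channels $P_{U^n|X^n}$ and $P_{V^n|Y^n}$ that, applied independently to $(X^n,Y^n)\sim P_{XY}^n$, produce $(U^n,V^n)\sim P_{UV}^n$.
\end{defn}

By composing channels, $\cS_1(P)\subseteq\cS_n(P)$, and $\cS_1(Q)\subseteq\cS_n(P)$ whenever $Q\in\cS_n(P)$.

Most work on non-interactive simulation concerns a single output pair approximated from many source copies. See \cite{Wit,KA,YTbin,SH} for converse bounds and \cite{GKS,Wang} for decidability and sample complexity. Two papers are closer to ours. Berg, Shayevitz, Kim and Wang \cite{BSKW} studied the $n$-to-$n$ problem with vanishing relative entropy. They asked whether symbol-by-symbol processing is optimal for sources without a common part, and observed that it is when source and target are both doubly symmetric binary. Haddadpour, Yassaee, Beigi, Gohari and Aref \cite{HYBGA} used additive R\'enyi quantities to characterize the exact simulation of one binary channel by another with unlimited shared randomness. Our use of order-$\infty$ quantities is in the spirit of their converse.

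\subsection{Impossibility Result}

Let $\mathcal O_\Gamma(P_{XY})$ be the set of all $P_{UV}$ satisfying
\[
\Gamma^+_{s,t}(U;V)\le\Gamma^+_{s,t}(X;Y)\ \ \forall s,t\in[1,\infty],\qquad
\Gamma^-_{s,t}(U;V)\ge\Gamma^-_{s,t}(X;Y)\ \ \forall s,t\in[-\infty,1].
\]

\begin{thm}[Outer bound]\label{thm:outer}
For every source and every $n$,
\[
\cS_n(P_{XY})\subseteq\mathcal O_\Gamma(P_{XY})\cap\mathcal O_C(P_{XY}).
\]
If $X,Y$ are dependent and have finite alphabets, then some binary target lies in $\mathcal O_C(P_{XY})$ but not in $\mathcal O_\Gamma(P_{XY})$.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:dpi} to $U^n\to X^n\to Y^n\to V^n$, use Theorem \ref{thm:mult}, and take $n$-th roots. Together with \eqref{eq:yu}, this gives the inclusion.

For the second claim, let $M=\max L>1$. Take $P_U(1)=P_V(1)=\epsilon$ and $P_{UV}(1,1)=M^2\epsilon^2$. This target violates the condition on $\Gamma^+_{\infty,\infty}$. By \cite[Proposition 1(b)]{Yu}, $C_\beta$ is non-increasing in $\beta$, positive for $\beta<\rho_{\mathrm m}$, and zero for $\beta\ge\rho_{\mathrm m}$. Put $\beta_0=\rho_{\mathrm m}(X;Y)/2$. For small $\epsilon$ we have $\rho_{\mathrm m}(U;V)=(M^2-1)\epsilon/(1-\epsilon)\le\beta_0$, so $C_\beta(U;V)=0$ for $\beta\ge\beta_0$. For $\beta<\beta_0$ and small $\epsilon$, the choice $W=U$ gives $C_\beta(U;V)\le H(U)\le C_{\beta_0}(X;Y)\le C_\beta(X;Y)$.
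\end{proof}

\subsection{Tightness of the Bound}

We first describe what one copy of a binary source can produce.

\begin{lem}[One copy]\label{lem:one}
Let $P_{XY}$ be binary with parameters $(\rho,a,b)$. Then $P_{UV}\in\cS_1(P_{XY})$ if and only if
\begin{equation}\label{eq:S1}
P_{UV}(du,dv)=\big(1+\rho\,\xi(u)\zeta(v)\big)P_U(du)P_V(dv)
\end{equation}
for some zero-mean functions $\xi$ and $\zeta$ with values in $[-e^{-a},e^a]$ and $[-e^{-b},e^b]$, respectively.
\end{lem}

\begin{proof}
If $U\to X\to Y\to V$, take $\xi(U)=\E[\bar X|U]$ and $\zeta(V)=\E[\bar Y|V]$. Conversely, $(1+\bar x\xi(u))P_U(du)$ and $(1+\bar y\zeta(v))P_V(dv)$ are channels by the range conditions, and they produce \eqref{eq:S1}.
\end{proof}

Fix binary target marginals with parameters $(a',b')$, and put $\sigma'=a'+b'$ and $\delta'=a'-b'$. Let $r_n$ be the supremum of all $\rho'$ such that the pair with parameters $(\rho',a',b')$ belongs to $\cS_n(P_{XY})$. For a binary target, $\xi$ and $\zeta$ in \eqref{eq:S1} are multiples of $\bar u$ and $\bar v$, with coefficients of the same sign. So one copy attains exactly the values $\rho'\le r_1=\rho e^{-D}$, where
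\begin{equation}\label{eq:D}
D=\min_{\varepsilon=\pm1}\big(|a-\varepsilon a'|+|b-\varepsilon b'|\big)=\min_{\varepsilon=\pm1}\max\{|\sigma-\varepsilon\sigma'|,|\delta-\varepsilon\delta'|\}.
\end{equation}
If $\sigma\delta\sigma'\delta'\ge0$, then one choice of $\varepsilon$ aligns both pairs of signs, and
\begin{equation}\label{eq:Dsame}
D=\max\big\{\big||\sigma|-|\sigma'|\big|,\ \big||\delta|-|\delta'|\big|\big\}.
\end{equation}
On the other hand, Theorem \ref{thm:outer} and \eqref{eq:three} give, for every $n$,
\begin{equation}\label{eq:conv}
r_n\le\rho\,e^{-||\sigma|-|\sigma'||},\qquad r_n\le\rho\,e^{|\delta|-|\delta'|}.
\end{equation}

The next lemma reduces arbitrary targets to binary ones. Its proof is in Appendix \ref{app:hull}.

\begin{lem}[Reduction to binary targets]\label{lem:hull}
Let $P_{XY}$ be a dependent binary source. Let $P_{UV}\in\cS_n(P_{XY})$, where $U,V$ are dependent and have arbitrary alphabets. Then there is a dependent binary pair $\tilde P\in\cS_n(P_{XY})$ with $P_{UV}\in\cS_1(\tilde P)$.
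\end{lem}

We can now state the main result.

\begin{thm}[Exact simulation set]\label{thm:exact}
Let $X,Y\sim\Bern(\pi)$, $0<\pi<1$, have correlation $\rho\in(0,1]$. For every $n$ and arbitrary measurable target alphabets,
\[
\cS_n(P_{XY})=\cS_1(P_{XY}).
\]
This set consists of the distributions \eqref{eq:S1} in which $\xi$ and $\zeta$ have mean zero and take values in
\[
\Big[-\sqrt{\pi/(1-\pi)},\ \sqrt{(1-\pi)/\pi}\,\Big].
\]
A binary target belongs to it if and only if it belongs to $\mathcal O_\Gamma(P_{XY})$.
\end{thm}

\begin{proof}
Independent targets lie in $\cS_1$. Let a dependent binary target with parameters $(\rho',a',b')$ lie in $\mathcal O_\Gamma$. By \eqref{eq:three}, $\rho'$ obeys both bounds in \eqref{eq:conv}. Here $\delta=0$, so these bounds and \eqref{eq:Dsame} give
\[
\rho'\le\rho\exp\big(-\max\{||\sigma|-|\sigma'||,|\delta'|\}\big)=r_1 .
\]
Thus $\cS_1$, $\cS_n$ and $\mathcal O_\Gamma$ contain the same binary targets. For a general dependent $P_{UV}\in\cS_n$, the pair $\tilde P$ of Lemma \ref{lem:hull} therefore lies in $\cS_1$, and hence so does $P_{UV}$. The explicit description is Lemma \ref{lem:one}.
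\end{proof}

For the other binary sources, the result depends on two signs. The first is the sign of $a^2-b^2$, which equals that of $H(Y)-H(X)$. The second is the sign of $ab$, which is positive when the two rarer symbols are positively correlated. The following theorem is proved in Appendix \ref{app:binary}.

\begin{thm}[General binary sources]\label{thm:binary}
For every dependent binary source, all binary target marginals and every $n$, the following hold.
\begin{enumerate}
\item[1)] If $(a^2-b^2)(a'^2-b'^2)\ge0$, then $r_n\le2r_1$. If in addition $|\delta|-|\delta'|\le\big||\sigma|-|\sigma'|\big|$, then $r_n=r_1$.
\item[2)] If $aba'b'\ge0$, then $r_n\le4r_1$.
\end{enumerate}
\end{thm}

No constant works when both sign conditions fail. In particular, Theorem \ref{thm:exact} does not extend to all binary sources. The construction is in Appendix \ref{app:gain}.

\begin{thm}[Gain of block coding]\label{thm:gain}
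For every $n\ge4$ and $1<c<n-2$, there are a dependent binary source and binary target marginals for which $r_n\ge c\,r_1$.
\end{thm}

The bound of Theorem \ref{thm:outer} is also tight for some non-binary sources. Let $\mathrm{DSBS}(r)$ denote a pair of uniform bits with correlation $r\in[0,1]$.

\begin{cor}[Sources with dominant atoms]
Let $P_{XY}$ have arbitrary alphabets. Suppose that $P_X(x_0),P_Y(y_0)\in[\frac12,1)$, that $p_0:=P_{XY}(x_0,y_0)>0$, and that
\begin{equation}\label{eq:atom}
p_0\,P_{XY}(A\times B)\ge P_{XY}(A\times\{y_0\})\,P_{XY}(\{x_0\}\times B)\quad\text{for all }A,B.
\end{equation}
Put $L_0=p_0/(P_X(x_0)P_Y(y_0))$. For every $n$, $\mathrm{DSBS}(r)\in\cS_n(P_{XY})$ if and only if $r\le L_0-1$.
\end{cor}

\begin{rem}
Condition \eqref{eq:atom} holds with $y_0=x_0$ when $Y$ equals $X$ with a fixed probability and is otherwise an independent copy of $X$.
\end{rem}

\begin{proof}
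Condition \eqref{eq:atom} exhibits a lower envelope of mass $1/L_0$. So $L_0\ge1$, and Theorem \ref{thm:outer} with \eqref{eq:three} gives $1/(1+r)\ge1/L_0$. Conversely, assume $L_0>1$. The indicators of $X\ne x_0$ and $Y\ne y_0$ form a binary pair with $a,b\ge0$. By \eqref{eq:D} and \eqref{eq:L}, for uniform target marginals it has $r_1=\rho e^{-a-b}=L_0-1$.
\end{proof}

\subsection{Comparison with Earlier Bounds}

In the example of \cite[Section 4.2]{Yu}, $P_X(0)=P_Y(0)=\frac14$ and $P_{XY}(0,0)=p$. The target has uniform marginals and $P_{UV}(0,0)=q$. Up to relabelling, the correlations are $\rho=|16p-1|/3$ and $r=|4q-1|$, and $r_1=\rho/3$. Theorem \ref{thm:exact} shows that, for $\frac1{16}\le p\le\frac14$ and every $n$,
\[
P_{UV}\in\cS_n(P_{XY})\quad\Longleftrightarrow\quad\Big|q-\frac14\Big|\le\frac49\Big(p-\frac1{16}\Big).
\]
For $p<\frac1{16}$ we have $\rho\le\frac13$ and $|\delta|=\log3$. Then \eqref{eq:fourth} gives $1+r_n\le1/(1-\rho/3)$, so
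\[
\frac\rho3\le r_n\le\frac{\rho}{3-\rho}\le\frac98\cdot\frac\rho3 .
\]

The following earlier bounds all admit targets well above the true threshold $\rho/3$ for $p>\frac1{16}$.
\begin{itemize}
\item Consider any bound that remains valid when a single output pair is approximated from unlimited copies, such as those of \cite{Wit,KA,SH}. It must admit $r=\frac2\pi\arcsin\rho>1.9\cdot\rho/3$, which is attained in the limit by taking signs of centered sums \cite{Wit}.
\item Consider $D(P_{UV}\|P_UP_V)\le D(P_{XY}\|P_XP_Y)$ for any divergence obeying data processing. This includes the mutual information bound and R\'enyi divergences of all orders. It admits $r=2\rho/3$. Indeed, accept $(0,0)$ always and $(1,1)$ with probability $\frac79$. The acceptance probability is $\frac12$ under $P_XP_Y$ and $\frac12+\frac\rho3$ under $P_{XY}$. Then output two uniform bits that agree exactly on acceptance.
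\item The bound \eqref{eq:yu} admits $r=0.64$ at $p=\frac14$, where the true threshold is $\frac13$. Here $X=Y$, so $C_\beta(X;Y)=H(X)>0.81$ bits for $\beta<1$. On the other hand, $C_\beta(U;V)$ is at most Wyner's common information \cite{Wyner}, which is $1+h(0.18)-2h(0.1)<0.75$ bits, where $h$ is the binary entropy function.
\end{itemize}
By Wyner's theorem, the last target can be simulated approximately. So Theorem \ref{thm:exact} depends on the simulation being exact.

\section{Concluding Remarks}

We used product envelopes to tighten the information-correlation bound. For identically distributed, positively correlated bits, this determined the exact simulation set on all target alphabets. For general binary sources, block coding has a bounded gain unless both sign conditions of Theorem \ref{thm:binary} fail.

We have not determined $\cS_n$ for every binary source. In particular, we do not know whether the larger off-diagonal entry of $L$ can decrease under block coding. A negative answer would replace the factor $2$ in Theorem \ref{thm:binary} by $1$, and would settle the range $p<\frac1{16}$ of the example. For larger source alphabets, Theorem \ref{thm:outer} is in general only an outer bound.

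\appendix

\section{Proof of Lemma \ref{lem:hull}}\label{app:hull}

We use an equal-rank argument familiar from nonnegative matrix factorization. For bounded $\phi,\psi$,
\[
\E[\phi(U^n)\psi(V^n)]=\sum_{x,y\in\{0,1\}^n}P_{XY}^n(x,y)\,\E[\phi|X^n=x]\,\E[\psi|Y^n=y].
\]
This bilinear form has rank at most $2^n$. Since rank is multiplicative under tensor products, the form $\E[\phi(U)\psi(V)]$ has rank at most $2$.

As $U,V$ are dependent, there are bounded zero-mean $\phi_0,\psi_0$ with $\E[\phi_0(U)\psi_0(V)]=1$. The determinant of the form on $(1,\phi_0,\phi)$ and $(1,\psi_0,\psi)$ vanishes, which gives
\[
\E[\phi\psi]=\E\phi\,\E\psi+\E[\phi\psi_0]\,\E[\phi_0\psi].
\]
Thus $P_{UV}$ has density $1+\xi(u)\zeta(v)$ with respect to $P_UP_V$, where $\xi(U)=\E[\psi_0(V)|U]$ and $\zeta(V)=\E[\phi_0(U)|V]$. These functions are bounded, have mean zero, and are nonzero.

Write $\xi_j=\xi(U_j)$ and $\zeta_j=\zeta(V_j)$. For $J\subseteq\{1,\dots,n\}$,
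\[
\prod_{j\in J}\xi_j=\E\Big[\prod_{j\in J}\psi_0(V_j)\,\Big|\,U^n\Big]=\sum_x\mathbb P(X^n=x|U^n)\,\E\Big[\prod_{j\in J}\psi_0(V_j)\,\Big|\,X^n=x\Big].
\]
The $2^n$ monomials on the left are orthogonal and nonzero. They lie in the span of the $2^n$ functions $\mathbb P(X^n=x|U^n)$, so the two spans coincide. Hence
\[
\mathbb P(X^n=x|U^n)=p_x(\xi_1,\dots,\xi_n)
\]
almost surely, for a polynomial $p_x$ that is affine in each variable. Taking expectations gives $p_x(0)=P_X^n(x)$. Define $q_y$ in the same way for $Y^n$ and $V^n$. Computing the density of $(U^n,V^n)$ in two ways, we obtain
\begin{equation}\label{eq:poly}
p_x\ge0,\qquad q_y\ge0,\qquad \sum_{x,y}\Big(\prod_iL(x_i,y_i)\Big)p_x(\xi_1,\dots,\xi_n)\,q_y(\zeta_1,\dots,\zeta_n)=\prod_j(1+\xi_j\zeta_j)
\end{equation}
almost everywhere under $P_U^nP_V^n$.

Let $\xi_-<0<\xi_+$ be the endpoints of the support of $\xi(U)$, and define $\zeta_\pm$ likewise. By continuity, \eqref{eq:poly} holds on the product of the supports, and in particular on $\{\xi_-,\xi_+\}^n\times\{\zeta_-,\zeta_+\}^n$. Let $Q$ and $R$ be the zero-mean laws on $\{\xi_-,\xi_+\}$ and $\{\zeta_-,\zeta_+\}$. Since $p_x$ has mean $p_x(0)$ under $Q^n$, and similarly for $q_y$, the formulas
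\[
\frac{Q^n(\tilde u)\,p_x(\tilde u)}{P_X^n(x)},\qquad\frac{R^n(\tilde v)\,q_y(\tilde v)}{P_Y^n(y)}
\]
define channels $x\mapsto\tilde u$ and $y\mapsto\tilde v$. By \eqref{eq:poly} they produce $\tilde P^n$, where $\tilde P(s,t)=Q(s)R(t)(1+st)$. So $\tilde P\in\cS_n(P_{XY})$.

The correlation of $\tilde P$ is the product of the standard deviations of $Q$ and $R$. Dividing $\xi$ and $\zeta$ by these standard deviations and applying Lemma \ref{lem:one} gives $P_{UV}\in\cS_1(\tilde P)$. \qed

\section{Proof of Theorem \ref{thm:binary}}\label{app:binary}

Let a pair with parameters $(\rho',a',b')$ lie in $\cS_n(P_{XY})$. Theorem \ref{thm:outer} and \eqref{eq:tv} give
\begin{equation}\label{eq:cosh}
\rho'\frac{\cosh b'}{\cosh a'}\le\rho\frac{\cosh b}{\cosh a},\qquad\rho'\frac{\cosh a'}{\cosh b'}\le\rho\frac{\cosh a}{\cosh b}.
\end{equation}
We first show that
\begin{equation}\label{eq:two}
\mu:=\rho'e^{-|\delta'|}\le2\rho e^{-|\delta|}.
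\end{equation}

Suppose that $ab\ge0$. Since $\log\cosh$ is $1$-Lipschitz, both left sides in \eqref{eq:cosh} are at least $\mu$. Since $\frac12e^{|z|}\le\cosh z\le e^{|z|}$, the smaller right side is at most $2\rho e^{-||a|-|b||}=2\rho e^{-|\delta|}$.

Suppose that $ab<0$, so that $\rho e^{|\sigma|}\le\rho e^{|\delta|}\le1$. By \eqref{eq:D}, the pair with parameters $(\mu,\sigma'/2,\sigma'/2)$ can be produced from one copy of the target. It therefore lies in $\cS_n(P_{XY})$. Let $(m_0,m_1)$ be its common marginal. Its diagonal entries are $m_i^2(1+z_i)$, where $z_i=\mu m_{1-i}/m_i$ and $m_0z_0+m_1z_1=\mu$. The bound on $\Gamma^+_{\infty,\infty}$ gives $z_i\le\rho e^{|\sigma|}\le1$. Put $\lambda=\sqrt2-1$, so that $\sqrt{1+z}\ge1+\lambda z$ on $[0,1]$. By \eqref{eq:fourth} and Theorem \ref{thm:outer},
\[
(1+\lambda\mu)^2\le\big(m_0\sqrt{1+z_0}+m_1\sqrt{1+z_1}\big)^2\le\frac1{1-\rho e^{-|\delta|}} .
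\]
Hence $\rho e^{-|\delta|}\ge1-(1+\lambda\mu)^{-2}$. The right side is concave in $\mu\in[0,1]$, with endpoint values $0$ and $\frac12$, so it is at least $\mu/2$. This proves \eqref{eq:two}.

Proof of 1): Since $\sigma\delta=a^2-b^2$, formula \eqref{eq:Dsame} applies. Then \eqref{eq:conv} and \eqref{eq:two} give $r_n\le2\rho e^{-D}$. Under the additional hypothesis, $D=\max\{||\sigma|-|\sigma'||,|\delta'|-|\delta|\}$, and \eqref{eq:conv} alone gives $r_n\le\rho e^{-D}$.

Proof of 2): One choice of $\varepsilon$ in \eqref{eq:D} aligns the signs of both $a,a'$ and $b,b'$. Thus
\[
D=\big||a|-|a'|\big|+\big||b|-|b'|\big|=\max\{D_+,D_-\},\qquad D_\pm=\big|(|a|\pm|b|)-(|a'|\pm|b'|)\big| .
\]
The products $ab$ and $a'b'$ are both nonnegative or both nonpositive. So $D_+$ equals $||\sigma|-|\sigma'||$ or $||\delta|-|\delta'||$, and $\rho'\le2\rho e^{-D_+}$ by \eqref{eq:conv} and \eqref{eq:two}. Also, $\cosh b/\cosh a$ is within a factor $2$ of $e^{|b|-|a|}$, and likewise for $a',b'$. So \eqref{eq:cosh} gives $\rho'\le4\rho e^{-D_-}$. \qed

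\section{Proof of Theorem \ref{thm:gain}}\label{app:gain}

We choose small positive numbers $\theta,m,\nu$, in this order, and put $\ell=1-c\theta$. The source is $Y\sim\Bern(m)$ and $X=YZ$, where $Z\sim\Bern(\theta)$ is independent of $Y$. The target is
\[
U\sim\Bern(m),\qquad V\sim\Bern(\nu),\qquad\mathbb P(U=1|V=1)=\ell m ,
\]
and its covariance is $-c\theta m\nu$.

Consider any one-copy scheme with these marginals. Put $u_x=\mathbb P(U=1|X=x)$, $p=m\theta$, and $t=\mathbb P(X=1|V=1)\in[0,\theta]$. Then
\[
m-\mathbb P(U=1|V=1)=(u_0-u_1)(t-p).
\]
If $u_0\ge u_1$, this is at most $m(\theta-p)/(1-p)\le m\theta$. Otherwise it is at most $p=m\theta$. So the covariance of any one-copy scheme is at least $-\theta m\nu$. Exchanging the labels of $U$, we see that it remains only to show $P_{UV}\in\cS_n(P_{XY})$.

We identify vectors in $\{0,1\}^n$ with subsets of $[n]=\{1,\dots,n\}$. Let $N(x|y)=P_{X|Y}^n(x|y)$ and $Q(u|v)=P^n_{U|V}(u|v)$, viewed as column-stochastic matrices. Then
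\begin{equation}\label{eq:Ninv}
N^{-1}(y,x)=\theta^{-|x|}(\theta-1)^{|x\setminus y|}\,1\{y\subseteq x\}.
\end{equation}
It suffices to find an invertible channel $A(u|x)$ such that
\begin{equation}\label{eq:goal}
AP_X^n=P_U^n,\qquad B:=N^{-1}A^{-1}Q\ge0 .
\end{equation}
Indeed, the columns of $B$ then sum to one, and $BP_V^n=P_Y^n$. So $B(y|v)P_V^n(v)/P_Y^n(y)$ is a channel from $y$ to $v$. Together with $A$ it produces $P_{UV}^n$, because $ANB=Q$.

\medskip\noindent\emph{Step 1: A basis.} For a real function $f$ of $v\subseteq[n]$, define
\[
\Lambda f=\frac{d^2}{dt^2}\bigg|_{t=1}\sum_vt^{|v|}(1-t)^{n-|v|}f(v).
\]
Then $\Lambda1=0$, and $\Lambda w=1$ for $w(v)=v_1v_2/2$. The space $\mathcal W=\{f:f(\emptyset)=0,\ \Lambda f=0\}$ has dimension $2^n-2$. It contains each coordinate function $v_j$. Since $n\ge3$, it also contains $\chi(v)=1\{v\ne\emptyset\}$. We construct a basis $(f_x)_{x\in\mathcal I}$ of $\mathcal W$, where $\mathcal I$ consists of all subsets of $[n]$ other than $\emptyset$ and $\{n\}$. We also put $f_\emptyset=1$.

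Let $K=[n-2]$ and fix $\kappa\in(c/(n-2),1)$. For $\emptyset\ne x\subseteq K$, choose $f_x\in\mathcal W$ close to $\kappa^{|x|}\chi$, so that these functions and $v_1,\dots,v_n$ are linearly independent. This is possible because $2^{n-2}-1+n\le2^n-2$. If they are close enough, then for all $v\ne\emptyset$, $y\subseteq K$ and $j\in[n]$,
\begin{equation}\label{eq:start}
f_y(v)>0,\qquad\sum_{y\subseteq x\subseteq K}(-1)^{|x\setminus y|}f_x(v)>0,\qquad h_j(v):=\sum_{i\in K}f_{\{i\}}(v)-cv_j>0 .
\end{equation}
For the middle inequality, note that the sum is close to $\kappa^{|y|}(1-\kappa)^{|K\setminus y|}$.

There are $2^{n-2}\ge n$ subsets of $[n-1]$ containing $n-1$. Choose distinct ones $x^{(1)},\dots,x^{(n)}$, and set $f_{x^{(j)}}=h_j$. The functions chosen so far are linearly independent. The functions in $\mathcal W$ that are positive at all $v\neq\emptyset$ form a nonempty open set, so we can complete the basis with such functions. Fix $\gamma>0$ with $\gamma\sum_{x\in\mathcal I}f_x\le\frac12$.

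Now multiply $f_x$ by $\eta^{|x|}$ for each $x\in\mathcal I$ with $x\not\subseteq K$, where $0<\eta<1$. After this rescaling, put
\[
f_{\{n\}}=1-\gamma\sum_{x\in\mathcal I}f_x\ge\frac12 .
\]
For small $\eta$,
\begin{equation}\label{eq:mob}
\sum_{x\supseteq y,\ x_n=y_n}(-1)^{|x\setminus y|}f_x(v)>0\qquad\text{for all }y\subseteq[n],\ v\ne\emptyset .
\end{equation}
For $y\subseteq K$ this follows from \eqref{eq:start}, because the new terms are $O(\eta)$. For every other $y$, the term $x=y$ dominates. From now on all $f_x$ are fixed. They do not depend on $\theta$.

\medskip\noindent\emph{Step 2: Choice of $\theta$.} Put $\tau=(nc\theta)^2$ and $g=f_{\{n\}}+\tau w$, and define
\[
\pi_x=\theta^{|x|}f_x\quad(x\in\mathcal I),\qquad\pi_{\{n\}}=\theta g,\qquad\pi_\emptyset=1-\sum_{\emptyset\ne x\subseteq[n-1]}\pi_x .
\]
As $\theta\to0$, we have $\theta^{-|x|}\pi_x\to f_x$ for every $x$. By \eqref{eq:mob}, for small $\theta$,
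\begin{equation}\label{eq:mob2}
\sum_{x\supseteq y,\ x_n=y_n}\theta^{-|x|}(\theta-1)^{|x\setminus y|}\pi_x(v)>0\qquad\text{for all }y\subseteq[n],\ v\ne\emptyset .
\end{equation}

Let $J_u(v)=\ell^{|u\cap v|}$. We claim that for small $\theta$ we can write $J_u=\sum_xG(u,x)\pi_x$, where
\begin{equation}\label{eq:G}
G\ge0,\qquad G(u,\emptyset)>0,\qquad G(\emptyset,x)=1-x_n,\qquad G(u,x)=0\ \text{ if }|u|=1\text{ and }x_n=1 .
\end{equation}
For $u=\emptyset$, use $1=\sum_{x\subseteq[n-1]}\pi_x$. For $u=\{j\}$,
\[
J_u=1-c\theta v_j=\Big(1-\sum_{i\in K}\pi_{\{i\}}\Big)+\theta h_j .
\]
The bracket is the sum of the remaining $\pi_x$ with $x\subseteq[n-1]$, and $h_j$ is a positive multiple of $\pi_{x^{(j)}}$.

For $|u|\ge2$, we have $\sum_vt^{|v|}(1-t)^{n-|v|}J_u(v)=(1-c\theta t)^{|u|}$. Hence, as $\theta\to0$,
\[
\lambda_u:=\frac{\Lambda J_u}\tau=\frac{|u|(|u|-1)}{n^2}\,\ell^{|u|-2}\longrightarrow\lambda_u^0\in(0,1).
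\]
Since $g(\emptyset)=1$ and $\Lambda g=\tau$, the function $R_u=J_u-(1-\lambda_u)-\lambda_ug$ lies in $\mathcal W$. It converges to
\[
\lambda_u^0(1-f_{\{n\}})=\lambda_u^0\gamma\sum_{x\in\mathcal I}f_x .
\]
So for small $\theta$, all coordinates of $R_u$ in the basis $(f_x)_{x\in\mathcal I}$ are positive. Then $J_u=(1-\lambda_u)\cdot1+\lambda_ug+R_u$ is the required expansion.

Fix such a $\theta$. The matrix $(J_u(v))$ is a tensor power of an invertible $2\times2$ matrix, so $G$ is invertible. Evaluating the expansion at $v=\emptyset$ gives
\begin{equation}\label{eq:norm}
G(u,\emptyset)+\theta\,G(u,\{n\})=1 .
\end{equation}

\medskip\noindent\emph{Step 3: Choice of $m$.} Define $A$ by
\begin{align*}
A(u|x)&=m^{|u|-x_n}G(u,x), &&u\ne\emptyset,\ x\ne\emptyset,\\
A(u|\emptyset)&=\frac1{P_X^n(\emptyset)}\Big(P_U^n(u)-\sum_{x\ne\emptyset}A(u|x)P_X^n(x)\Big), &&u\ne\emptyset,\\
A(\emptyset|x)&=1-\sum_{u\ne\emptyset}A(u|x).
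\end{align*}
Its columns sum to one, and $AP_X^n=P_U^n$. Let $m\to0$. For $x\ne\emptyset$ we have $m^{-x_n}P_X^n(x)\to\theta\,1\{x=\{n\}\}$. So \eqref{eq:norm} gives $m^{-|u|}A(u|\emptyset)\to G(u,\emptyset)>0$ for $u\ne\emptyset$. By \eqref{eq:G}, every entry with $u\ne\emptyset$ is $O(m)$, and hence $A(\emptyset|x)\to1$. Thus $A\ge0$ for small $m$, and
\[
m^{x_n-|u|}A(u|x)\longrightarrow G(u,x)\qquad\text{for all }u,x .
\]
In particular, $A$ is invertible for small $m$.

Let $Q^\circ(\cdot|v)=\prod_j\Bern(m\ell^{v_j})$, so that $m^{-|u|}Q^\circ(u|v)\to J_u(v)$. Since $G$ is invertible, it follows that
\[
m^{-x_n}(A^{-1}Q^\circ)(x,v)\longrightarrow\pi_x(v).
\]
Put $B^\circ=N^{-1}A^{-1}Q^\circ$. By \eqref{eq:Ninv}, $m^{-y_n}B^\circ(y|v)$ converges to the sum in \eqref{eq:mob2}. So for small $m$, the columns of $B^\circ$ with $v\ne\emptyset$ are strictly positive. Since $Q^\circ(\cdot|\emptyset)=P_U^n$, the remaining column is $P_Y^n$, which is also strictly positive. Fix such an $m$.

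\medskip\noindent\emph{Step 4: Choice of $\nu$.} As $\nu\to0$, we have $\mathbb P(U=1|V=0)=m(1-\nu\ell)/(1-\nu)\to m$. Hence $Q\to Q^\circ$ and $B\to B^\circ>0$. So \eqref{eq:goal} holds for small $\nu>0$. \qed

\end{document}
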